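\documentclass[twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newlist{enumalph}{enumerate}{1}
\setlist[enumalph]{label=\textit{(\alph*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rma}{{\mathrm{a}}}
\newcommand{\rmb}{{\mathrm{b}}}
\newcommand{\rmd}{{\mathrm{d}}}
\newcommand{\rms}{{\mathrm{s}}}
\DeclareMathOperator{\softmin}{softmin}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
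\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of Safety and Continuity for\\
Soft-Minimum and Soft-Maximum Barrier Function Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Rabiee and Hoagg on soft-minimum barrier functions.
The theorem assumes a backup control that keeps a known subset of the safe set invariant.
It states that the soft-minimum control respects the actuator constraints, is continuous if the desired control is, and keeps a predicted safe set invariant if a threshold is at least a half-step Lipschitz margin.
It also bounds the duration of excursions when the threshold is smaller.
We obtain both safety statements from one identity for the closed-loop trajectory and one proposition about the backup trajectory.
Continuity is proved without point-to-set maps, and we bypass a step of the original proof that is false in general.
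The same argument yields the companion theorem for multiple backup controls.
\end{abstract}

\section{Introduction}

A system with bounded actuators may be unable to remain in a prescribed safe set from every initial condition in that set.
One remedy is to simulate a backup control over a finite horizon and accept only those states from which the simulated trajectory is safe and ends in a known invariant set~\cite{gurriet}.
In practice, the simulated trajectory is tested at finitely many times, and a margin accounts for the times in between.

Rabiee and Hoagg~\cite{rh,rhconf} merge these tests into one barrier function by a soft minimum.
Their control blends the backup control with the solution of a quadratic program.
The main result \cite[Thm.~1]{rh} establishes continuity, admissibility, a bound on the duration of excursions, and forward invariance.
Its proof draws on a series of preliminary propositions, a sampling theorem from~\cite{gurriet}, two results on point-to-set maps from~\cite{hogan}, and a continuity criterion from~\cite{borrelli}.
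The extension to multiple backup controls \cite[Thm.~2]{rh} adds five propositions and four arguments by contradiction.
We know of no proof of these theorems other than the authors' own.

Short safety arguments are available for related controls.
For example, Singletary et al.~\cite{sing20}, \cite[Prop.~1]{sing22} derive safety from the fact that the control equals the backup control on the boundary of the predicted safe set; see also \cite[Prop.~1]{vanwijk}.
However, these arguments involve neither sampling nor a quadratic program.
Ong et al.~\cite{ong} treat sampled predictions and multiple backup controls with a different quadratic program, but they assume that safety at the samples implies safety between them \cite[Assumption~1]{ong}.

This paper proves both theorems of~\cite{rh} from two short propositions.
There are three simplifications.
First, we study the set of times at which a backup trajectory is unsafe.
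This one set gives the two invariance properties of the backup control as well as the sampling margin.
Second, we write the closed-loop state as a backup trajectory that starts at the last time the sampled barrier function was at or above the threshold.
Last-visit times already occur inside the arguments by contradiction in~\cite{rh}; here, they give one identity from which all the safety statements are read off.
Third, we examine the quadratic program only where it is strictly feasible, because elsewhere its solution has zero weight in the control.
In contrast, \cite{rh} argues that this solution is continuous on its whole domain, which can fail (Example~\ref{ex:jump}).
The statements we prove contain those of~\cite{rh}, once two tacit requirements of that paper are made explicit: the desired control must be continuous for the control to be continuous (Example~\ref{ex:jump}), and the average of the backup controls must have a nonzero denominator (Remark~\ref{rem:int}).

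\section{Notation}

For $\rho>0$ and $z_1,\ldots,z_k\in\R$, write
\begin{align*}
\softmin_\rho(z_1,\ldots,z_k) &\triangleq -\frac{1}{\rho}\log\sum_{i=1}^k e^{-\rho z_i},\\
\softmax_\rho(z_1,\ldots,z_k) &\triangleq \frac{1}{\rho}\log\Big(\frac{1}{k}\sum_{i=1}^k e^{\rho z_i}\Big).
\end{align*}
A sum of two or more positive numbers exceeds its largest term, whereas an average does not. Thus,
\begin{equation}\label{eq:soft}
\softmin_\rho<\min \ \text{ if } k\ge2,\qquad \softmax_\rho\le\max.
\end{equation}
The Euclidean norm is $\|\cdot\|$, and $L_\psi\eta(x)\triangleq\eta'(x)\psi(x)$.
We write $\inte$, $\bd$, $\cl$, and $\diam$ for interior, boundary, closure, and diameter.

\section{Problem Formulation}

The system is
\begin{equation}\label{eq:dyn}
\dot x=f(x)+g(x)u,\qquad x(0)=x_0,
\end{equation}
with continuously differentiable $f\colon\R^n\to\R^n$ and $g\colon\R^n\to\R^{n\times m}$.
The control must take values in a nonempty, compact, convex set $\cU\subset\R^m$; in~\cite{rh}, $\cU$ is a polytope.
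A \textit{desired control} $u_\rmd\colon\R^n\to\R^m$ is given.

Let $h_\rms,h_\rmb\colon\R^n\to\R$ and the \textit{backup control} $u_\rmb\colon\R^n\to\cU$ be continuously differentiable.
The \textit{safe set} is $\cS_\rms\triangleq\{h_\rms\ge0\}$, and the \textit{backup safe set} is $\cS_\rmb\triangleq\{h_\rmb\ge0\}$.
As in~\cite{rh}, the flow $\phi$ of $\tilde f\triangleq f+gu_\rmb$ is taken to be defined on $\R^n\times[0,\infty)$, and the following assumption is in force.

\begin{assumption}\label{as:backup}
$\cS_\rmb\subseteq\cS_\rms$, and $\phi(x,t)\in\cS_\rmb$ for all $x\in\cS_\rmb$ and $t\ge0$.
\end{assumption}

A \textit{solution} is a locally absolutely continuous function that satisfies \eqref{eq:dyn} almost everywhere.
Closed-loop solutions are not assumed to be unique, and our results apply to each of them.
We follow~\cite{rh} in stating results for solutions on $[0,\infty)$.
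For a solution on a shorter interval, the same proofs apply whenever the times involved lie in that interval.

Beyond elementary analysis, we use two textbook facts.
A continuously differentiable vector field has unique solutions and a continuously differentiable flow \cite[Chs.~II and~V]{hartman}.
A nonempty, compact, convex set has exactly one point nearest to a given point.

\section{The Backup Trajectory At and Between the Samples}

Fix a horizon $T>0$ and a positive integer $N$.
Let $T_\rms\triangleq T/N$, and let $\cG\triangleq\{0,T_\rms,2T_\rms,\ldots\}$ be the infinite grid of sample times.
Define
\begin{align*}
h_*(x)&\triangleq\min\Big\{h_\rmb(\phi(x,T)),\min_{t\in[0,T]}h_\rms(\phi(x,t))\Big\},\\
\bar h_*(x)&\triangleq\min\Big\{h_\rmb(\phi(x,T)),\min_{t\in\cG\cap[0,T]}h_\rms(\phi(x,t))\Big\},
\end{align*}
and set $\cS_*\triangleq\{h_*\ge0\}$ and $\bar\cS_*\triangleq\{\bar h_*\ge0\}$.
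The function $\bar h_*$ is continuous, and $h_*\le\bar h_*\le h_\rms$ gives $\cS_*\subseteq\bar\cS_*\subseteq\cS_\rms$.

Let $l_\rms$ be a Lipschitz constant of $h_\rms$, and let $l_\phi\triangleq\sup_{x\in\bar\cS_*}\|\tilde f(x)\|$.
These constants appear only in hypotheses involving the margin $\frac12T_\rms l_\phi l_\rms$, and such hypotheses include that both are finite.

The following result contains everything that we need about the backup control.
It corresponds to \cite[Props.~3, 5, and~6]{rh}, where the margin is taken from~\cite{gurriet}.

\begin{proposition}\label{prop:backup}
Let Assumption~\ref{as:backup} hold, let $z\in\bar\cS_*$, and write $y(t)\triangleq\phi(z,t)$.
\begin{enumalph}
\item\label{p:grid} $y(t)\in\bar\cS_*$ for all $t\in\cG$.
\item\label{p:all} If $z\in\cS_*$ or $\bar h_*(z)\ge\frac12T_\rms l_\phi l_\rms$, then $y(t)\in\cS_*$ for all $t\ge0$.
\end{enumalph}
\end{proposition}

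\begin{proof}
Let $\cZ\triangleq\{t\ge0: h_\rms(y(t))<0\}$ be the set of unsafe times.
By Assumption~\ref{as:backup}, $y(t+T)\in\cS_\rmb\subseteq\cS_\rms$ for all $t\ge0$.
Hence, $\cZ$ is an open subset of $(0,T)$ that is disjoint from $\cG$, and for all $t\ge0$,
\begin{equation}\label{eq:shift}
(t+\cG)\cap\cZ=\emptyset\quad\Longrightarrow\quad y(t)\in\bar\cS_*.
\end{equation}
This proves \ref{p:grid}, because $t+\cG\subseteq\cG$ for $t\in\cG$.

Similarly, \ref{p:all} holds if $\cZ$ is empty, which is the case if $z\in\cS_*$.
So let $\bar h_*(z)\ge\frac12T_\rms l_\phi l_\rms$, and suppose that $\cZ\neq\emptyset$.
Choose $a\in\cG$ and $b\in\cl\cZ$ that minimize $d\triangleq|b-a|$.
The open set $\cZ$ cannot consist only of midpoints of the grid, so $d<T_\rms/2$ and hence $a\le T$.

If $t$ is strictly between $a$ and $b$, then every point of $t+\cG$ is at distance less than $d$ from $\cG$ and thus is not in $\cZ$.
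For such $t$, \eqref{eq:shift} gives $y(t)\in\bar\cS_*$, so $\|\dot y(t)\|\le l_\phi$.
Since $h_\rms(y(a))\ge\bar h_*(z)$ and $h_\rms(y(b))\le0$,
\[
\tfrac12T_\rms l_\phi l_\rms\le h_\rms(y(a))-h_\rms(y(b))\le d\,l_\phi l_\rms.
\]
This forces $l_\phi l_\rms=0$.
Then $z$ is an equilibrium of $\tilde f$ or $h_\rms$ is constant.
In both cases, $h_\rms(y(t))=h_\rms(z)\ge0$ for all $t$, which contradicts $\cZ\ne\emptyset$.
\end{proof}

The constant $l_\phi$ bounds the speed only on $\bar\cS_*$, and it is not known in advance that $y$ stays in $\bar\cS_*$ between samples.
Choosing $b$ nearest to the whole grid, which is a variant of the usual first-exit-time argument, removes this circularity.

\section{Soft-Minimum Control with One Backup Control}\label{sec:one}

This section recalls the control of~\cite{rh} and proves the main theorem.
For $\rho_1>0$, let
\begin{align}
h(x)\triangleq\softmin_{\rho_1}\big(&h_\rms(\phi(x,0)),h_\rms(\phi(x,T_\rms)),\ldots,\nonumber\\
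&h_\rms(\phi(x,T)),h_\rmb(\phi(x,T))\big).\label{eq:h}
\end{align}
Then $h$ is continuously differentiable, and $h<\bar h_*$ by~\eqref{eq:soft}.
For $\epsilon\ge0$ and $\alpha,\kappa_h,\kappa_\beta>0$, define
\begin{align}
c(x,v)&\triangleq L_fh(x)+L_gh(x)v+\alpha(h(x)-\epsilon),\label{eq:c}\\
\beta(x)&\triangleq\max_{v\in\cU}c(x,v),\\
\gamma(x)&\triangleq\min\Big\{\frac{h(x)-\epsilon}{\kappa_h},\frac{\beta(x)}{\kappa_\beta}\Big\}.
\end{align}
These functions are continuous, since the map $p\mapsto\max_{v\in\cU}pv$ on row vectors is Lipschitz with constant $\max_{v\in\cU}\|v\|$.
For $x\in\Gamma\triangleq\{\gamma\ge0\}$, let
\begin{equation}\label{eq:qp}
u_*(x)\triangleq\argmin_{v\in\cU,\ c(x,v)\ge0}\|v-u_\rmd(x)\|^2.
\end{equation}
The feasible set is compact and convex, and it is nonempty because $\beta(x)\ge0$.
Thus, the minimizer exists and is unique.

Let $\sigma\colon\R\to[0,1]$ be continuous and zero on $(-\infty,0]$.
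The further conditions that~\cite{rh} places on $\sigma$ and $\epsilon$ are not needed.
The control is
\begin{equation}\label{eq:u}
u\triangleq\begin{cases}
[1-\sigma(\gamma)]u_\rmb+\sigma(\gamma)u_*,&\text{on }\Gamma,\\
u_\rmb,&\text{elsewhere}.
\end{cases}
\end{equation}

The following result is an instance of the classical continuity of minimizers under strict feasibility (see \cite{hogan,mestres}).
We include the standard argument.

\begin{proposition}\label{prop:qp}
If $u_\rmd$ is continuous, then $u_*$ is continuous on the open set $\{\gamma>0\}$.
\end{proposition}

\begin{proof}
Let $x_k\to x$ in $\{\gamma>0\}$.
Since $\cU$ is compact, it suffices to show that if $u_*(x_k)\to v$, then $v=u_*(x)$.
The limit $v$ is feasible at $x$.
Pick $w\in\cU$ with $c(x,w)=\beta(x)>0$.
For $\theta\in(0,1]$, the point $v_\theta\triangleq(1-\theta)u_*(x)+\theta w\in\cU$ satisfies $c(x,v_\theta)>0$.
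Hence, for large $k$, it is feasible at $x_k$, and
\[
\|u_*(x_k)-u_\rmd(x_k)\|\le\|v_\theta-u_\rmd(x_k)\|.
\]
Letting $k\to\infty$ and then $\theta\to0$ gives $\|v-u_\rmd(x)\|\le\|u_*(x)-u_\rmd(x)\|$.
By uniqueness, $v=u_*(x)$.
\end{proof}

We can now prove the main theorem \cite[Thm.~1]{rh}.

\begin{theorem}\label{thm:one}
Let Assumption~\ref{as:backup} hold, and let $u$ be given by \eqref{eq:h}--\eqref{eq:u}.
Then $u$ and every solution of the closed loop \eqref{eq:dyn} have these properties:
\begin{enumalph}
\item\label{t:cont} If $u_\rmd$ is continuous, then $u$ is continuous on $\R^n$.
\item\label{t:adm} $u$ takes its values in $\cU$.
\item\label{t:ret} If $x_0\in\bar\cS_*$, then for every $t_1\ge0$, there is $\tau\in(0,T_\rms]$ with $x(t_1+\tau)\in\bar\cS_*\subseteq\cS_\rms$.
\item\label{t:inv} If $x_0\in\cS_*$ and $\epsilon\ge\frac12T_\rms l_\phi l_\rms$, then $x(t)\in\cS_*\subseteq\cS_\rms$ for all $t\ge0$.
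\end{enumalph}
\end{theorem}

\begin{proof}
Part \ref{t:adm} holds because $\cU$ is convex.
To prove \ref{t:cont}, note that Proposition~\ref{prop:qp} makes $u$ continuous where $\gamma>0$.
At all other points, continuity follows from
\begin{equation}\label{eq:squeeze}
\|u-u_\rmb\|\le\sigma(\gamma)\diam\cU,
\end{equation}
whose right-hand side is continuous and vanishes where $\gamma\le0$.

To prove \ref{t:ret} and \ref{t:inv}, fix $t\ge0$, and let $s$ be the largest element of the compact set
\begin{equation}\label{eq:last}
\{0\}\cup\{r\in[0,t]:\bar h_*(x(r))\ge\epsilon\}.
\end{equation}
For $r\in(s,t]$, we have $h(x(r))<\bar h_*(x(r))<\epsilon$, so $x(r)\notin\Gamma$ and the control is $u_\rmb$.
Since solutions under $u_\rmb$ are unique,
\begin{equation}\label{eq:id}
x(r)=\phi(x(s),r-s),\qquad r\in[s,t],
\end{equation}
where $x(s)=x_0$ or $\bar h_*(x(s))\ge\epsilon$.

Under the hypotheses of \ref{t:inv}, Proposition~\ref{prop:backup}\ref{p:all} applies to $z=x(s)$, and \eqref{eq:id} gives $x(t)\in\cS_*$.

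For \ref{t:ret}, take $t=t_1+T_\rms$, and note that $x(s)\in\bar\cS_*$.
The largest $r\in s+\cG$ with $r\le t$ lies in $(t_1,t_1+T_\rms]$.
Proposition~\ref{prop:backup}\ref{p:grid} and \eqref{eq:id} give $x(r)\in\bar\cS_*$.
\end{proof}

Part \ref{t:ret} is stated in~\cite{rh} for times with $x(t_1)\in\bd\bar\cS_*$, a restriction that the proof above does not use.
The next example explains the form of Proposition~\ref{prop:qp} and of part~\ref{t:cont}.

\begin{example}\label{ex:jump}
Consider the scalar system $\dot x=xu$ with $\cU=[-2,2]$, $u_\rmb=0$, $\alpha=1$, $\epsilon=0$, and
\[
h_\rms(x)=h_\rmb(x)=x+\rho_1^{-1}\log(N+2).
\]
Here $\phi(x,t)=x$, so Assumption~\ref{as:backup} holds and $h(x)=x$.
Thus, $c(x,v)=x(v+1)$, $\beta(x)=x+2|x|$, and $\Gamma=[0,\infty)$.

For $u_\rmd=-2$, we find $u_*(0)=-2$ and $u_*(x)=-1$ for all $x>0$.
Hence, $u_*$ is not continuous on $\Gamma$, contrary to the first step in the proof of \cite[Thm.~1(a)]{rh}.
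The control $u=-\sigma(\gamma)$ is nonetheless continuous.

If instead $u_\rmd$ is any function with values in $[0,1]$, then $u=\sigma(\gamma)u_\rmd$, and a jump of $u_\rmd$ at a point where $\sigma(\gamma)>0$ is a jump of $u$.
Thus, continuity of $u_\rmd$, which~\cite{rh} uses in its proof without listing it, cannot be omitted from part~\ref{t:cont}.
\hfill$\triangle$
\end{example}

\section{Soft-Maximum/Soft-Minimum Control with Multiple Backup Controls}

This section shows that \cite[Thm.~2]{rh} requires no further propositions.
Let $(u_{\rmb_j},h_{\rmb_j})$, $j\in\{1,\ldots,\nu\}$, be pairs of the same kind as $(u_\rmb,h_\rmb)$.
Write $\phi_j$, $\bar h_{*_j}$, $\cS_{*_j}$, $\bar\cS_{*_j}$, $l_{\phi_j}$, and $h_j$ for the objects defined above from the $j$th pair.
For $\rho_2>0$, redefine
\begin{gather*}
\bar h_*\triangleq\max_j\bar h_{*_j},\qquad h\triangleq\softmax_{\rho_2}(h_1,\ldots,h_\nu),\\
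\cS_*\triangleq\bigcup_j\cS_{*_j},\qquad\bar\cS_*\triangleq\bigcup_j\bar\cS_{*_j},\qquad l_\phi\triangleq\max_jl_{\phi_j}.
\end{gather*}
Define $\gamma$, $\Gamma$, and $u_*$ by \eqref{eq:c}--\eqref{eq:qp} with this $h$.
Proposition~\ref{prop:qp} still holds, because it uses only that $h$ is continuously differentiable.

Let $\cD\triangleq\{\bar h_*>\epsilon\}$ and $\cE\triangleq\{\bar h_*=\epsilon\}$.
By \eqref{eq:soft}, $h<\bar h_*$, so $\Gamma\subseteq\cD$.
On $\cD$, average the backup controls by
\begin{equation}\label{eq:ua}
u_\rma\triangleq\frac{\sum_j\max\{0,\bar h_{*_j}-\epsilon\}\,u_{\rmb_j}}{\sum_j\max\{0,\bar h_{*_j}-\epsilon\}}.
\end{equation}
The denominator is positive on $\cD$, so $u_\rma$ is continuous and takes its values in $\cU$.
The control is
\begin{equation}\label{eq:u2}
u\triangleq\begin{cases}
[1-\sigma(\gamma)]u_\rma+\sigma(\gamma)u_*,&\text{on }\Gamma,\\
u_\rma,&\text{on }\cD\setminus\Gamma,\\
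u_{\rmb_q},&\text{elsewhere},
\end{cases}
\end{equation}
where the index $q\in\{1,\ldots,\nu\}$ is reset on $\cE$ and held otherwise.
Precisely, with $q(t)$ denoting the value after any reset at time $t$, a solution must satisfy:
\begin{enumerate}[label=(Q\arabic*),leftmargin=1cm]
\item\label{q:reset} If $x(t)\in\cE$, then $\bar h_{*_{q(t)}}(x(t))\ge\epsilon$.
\item\label{q:hold} If $x(r)\notin\cE$ for all $r\in(s,t]$, then $q$ is constant on $[s,t]$.
\end{enumerate}

\begin{remark}\label{rem:int}
In~\cite{rh}, the control is written with $\inte\cS_\epsilon$ and $\bd\cS_\epsilon$ in place of $\cD$ and $\cE$, where $\cS_\epsilon\triangleq\{\bar h_*\ge\epsilon\}$.
We always have $\cD\subseteq\inte\cS_\epsilon$, and the denominator of \eqref{eq:ua} is zero outside $\cD$.
Hence, that control is defined only if $\inte\cS_\epsilon=\cD$.
In this case, $\bd\cS_\epsilon=\cE$, and it coincides with \eqref{eq:u2}.
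The implementation \cite[Algorithm~2]{rh} also tests membership in $\cD$.
\end{remark}

\begin{theorem}\label{thm:many}
Let each pair $(u_{\rmb_j},h_{\rmb_j})$ satisfy Assumption~\ref{as:backup}, and let $u$ be given by \eqref{eq:u2}.
Then $u$ and every solution of the closed loop \eqref{eq:dyn} with \ref{q:reset} and \ref{q:hold} have these properties:
\begin{enumalph}
\item\label{m:cont} If $u_\rmd$ is continuous, then for each value of $q$, $u$ is continuous on $\R^n\setminus\cE$.
\item\label{m:adm} $u$ takes its values in $\cU$.
\item\label{m:ret} If $x_0\in\bar\cS_{*_{q(0)}}$, then for every $t_1\ge0$, there is $\tau\in(0,T_\rms]$ with $x(t_1+\tau)\in\bar\cS_*\subseteq\cS_\rms$.
\item\label{m:inv} If $x_0\in\cS_{*_{q(0)}}$ and $\epsilon\ge\frac12T_\rms l_\phi l_\rms$, then $x(t)\in\cS_*\subseteq\cS_\rms$ for all $t\ge0$.
\end{enumalph}
\end{theorem}

\begin{proof}
Part \ref{m:adm} again follows from convexity.
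To prove \ref{m:cont}, note that $u=u_{\rmb_q}$ on the open set $\{\bar h_*<\epsilon\}$.
On the open set $\cD$, use Proposition~\ref{prop:qp} where $\gamma>0$, and use \eqref{eq:squeeze} with $u_\rma$ in place of $u_\rmb$ where $\gamma\le0$.

To prove \ref{m:ret} and \ref{m:inv}, fix $t\ge0$, and let $s$ be the largest element of \eqref{eq:last}.
We claim that for some $j$,
\begin{equation}\label{eq:id2}
x(r)=\phi_j(x(s),r-s),\qquad r\in[s,t],
\end{equation}
where $(s,j)=(0,q(0))$ or $\bar h_{*_j}(x(s))\ge\epsilon$.
If $x(s)\in\cD$, then $s=t$ by continuity, and any $j$ that maximizes $\bar h_{*_j}(x(s))$ will do.
Otherwise, take $j=q(s)$.
The state avoids $\cD\cup\cE$ on $(s,t]$, so \ref{q:hold} and \eqref{eq:u2} give \eqref{eq:id2}.
Moreover, either $x(s)\in\cE$ and \ref{q:reset} applies, or $\bar h_*(x(s))<\epsilon$ and $s=0$.
This proves the claim.

Now apply Proposition~\ref{prop:backup} to the $j$th pair with $z=x(s)$.
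Under the hypotheses of \ref{m:inv}, it gives $x(t)\in\cS_{*_j}$, since $l_{\phi_j}\le l_\phi$.
Under those of \ref{m:ret}, with $t=t_1+T_\rms$, it gives $x(r)\in\bar\cS_{*_j}$ at the point $r$ of $s+\cG$ that lies in $(t_1,t_1+T_\rms]$.
\end{proof}

\begin{thebibliography}{11}
\small

\bibitem{gurriet}
T.~Gurriet, M.~Mote, A.~Singletary, P.~Nilsson, E.~Feron, A.~D. Ames,
A scalable safety critical control framework for nonlinear systems,
IEEE Access 8 (2020) 187249--187275.

\bibitem{rh}
P.~Rabiee, J.~B. Hoagg,
Soft-minimum and soft-maximum barrier functions for safety with actuation constraints,
arXiv:2305.10620 (2023).

\bibitem{rhconf}
P.~Rabiee, J.~B. Hoagg,
Soft-minimum barrier functions for safety-critical control subject to actuation constraints,
arXiv:2304.00693 (2023).

\bibitem{hogan}
W.~W. Hogan,
Point-to-set maps in mathematical programming,
SIAM Review 15 (1973) 591--603.

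\bibitem{borrelli}
F.~Borrelli, A.~Bemporad, M.~Morari,
Predictive Control for Linear and Hybrid Systems,
Cambridge University Press, 2017.

\bibitem{sing20}
A.~Singletary, T.~Gurriet, P.~Nilsson, A.~D. Ames,
Safety-critical rapid aerial exploration of unknown environments,
in: Proc. IEEE Int. Conf. Robotics and Automation, 2020, pp.~10270--10276.

\bibitem{sing22}
A.~Singletary, A.~Swann, Y.~Chen, A.~D. Ames,
Onboard safety guarantees for racing drones: High-speed geofencing with control barrier functions,
arXiv:2201.04331 (2022).

\bibitem{vanwijk}
D.~E.~J. van Wijk, E.~Da\c{s}, T.~G. Molnar, A.~D. Ames, J.~W. Burdick,
Safety-critical control with bounded inputs: A closed-form solution for backup control barrier functions,
arXiv:2510.05436 (2025).

\bibitem{ong}
P.~Ong, D.~E.~J. van Wijk, M.~de~Sa, J.~W. Burdick, A.~D. Ames,
SafeSpace: Aggregating safe sets from backup control barrier functions under input constraints,
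arXiv:2604.03536 (2026).

\bibitem{hartman}
P.~Hartman,
Ordinary Differential Equations, 2nd ed.,
SIAM, 2002.

\bibitem{mestres}
P.~Mestres, A.~Allibhoy, J.~Cort\'es,
Regularity properties of optimization-based controllers,
arXiv:2311.13167 (2023).

\end{thebibliography}

\end{document}
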